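# Lower bounds for improved surrogate models estimated by least squares neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kersting and Kohler correct an imperfect computer model by fitting a network of width $M$ to $n$ experimental residuals, with weight $w$, and to artificial zero residuals, with weight $1-w$. We bound the error of this estimate from both sides. We consider global minimizers, widths $n^\eta\le M\le n^{1-\eta}$, a large polynomial bound on the network coefficients, and sufficiently many simulation runs and artificial residuals. For every $w\in[0,1]$ there is a noise-free problem in which the estimate errs by a fixed fraction of the model error with probability of order at least $M\log n/n$. For the width used by Kersting and Kohler, the worst-case squared error has the exact order $\alpha^2((1-w)^2+\log n\cdot n^{-2p/(2p+d^*)})$, where $\alpha$ bounds the model error. No admissible width improves the exponent, even without noise. On noise-free data, their rate for the output density can be improved by a power of $n$. We find the best exponent of their density estimate when $d>d^*$, $p\ge(r+1)d^*$ and $1-w$ is at least a negative power of $n$.

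## 1 Introduction

This article asks how accurate the improved surrogate model of Kersting and Kohler can be (see also Götz, Kersting and Kohler 2021). Let the model error be $\alpha$ times a $(p,C)$-smooth hierarchical interaction model of order $d^*$. For $n$ experiments with noise level $\alpha^*$ and $L$ simulation runs, their Theorem 1 bounds $\mathbf E|Y-\hat m_n(X)|^2$ by a constant times
$$(\alpha^*)^2+\alpha^2(1-w)+\alpha^2(\log n)^3n^{-\frac{2p}{2p+d^*}}+(\log L)^3L^{-\frac{2p}{2p+d^*}}.\tag{1}$$
For negligible noise and an $(r,C)$-smooth density of $Y$, their Corollary 1 gives the $L_1$ rate
$$\big(\alpha(\log n)^{3/2}n^{-\frac p{2p+d^*}}\big)^{\frac r{r+1}}.\tag{2}$$

The exponent in (1) is that of noisy regression. However, simulation runs carry no noise, and (2) assumes almost none. Noise-free values of a function of $d^*$ uniform inputs allow the squared error $(\log n/n)^{2p/d^*}$ (Bauer et al. 2017). So the usual minimax lower bounds do not apply, and one might expect a better analysis to give a much faster rate.

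Under assumptions (A1)–(A3) below, we show that it cannot. In (1), the factor $(\log n)^3$ can be replaced by $\log n$ and $1-w$ by $(1-w)^2$, and both are then sharp (Corollary 1). Two mechanisms force large errors on a small set.

- If $1-w$ is at least a negative power of $n$, the artificial residuals reward the network for dropping towards zero between experimental inputs. For uniform inputs and small noise, this happens for every nonzero $C^\infty$ model error (Theorem 2).
- If $w$ equals or is very close to one, a suitable discrete input distribution makes the network extrapolate tiny fluctuations into large errors (Theorem 3).

Errors on a small set do little harm to a density estimate. Hence (2) can be improved by using a wider network (Theorem 4).

**Related results.** Kohler and Krzyżak (2021a) and Kersting and Kohler (2020) give further upper bounds for improved surrogate models. The networks and their approximation rate are due to Bauer and Kohler (2019). Zhou (2026) studies minimax rates for correcting a black-box predictor from noisy data.

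Least squares is known to be suboptimal over some very large classes (Birgé and Massart 1993), and over-parametrized networks that interpolate noisy data can fail (Kohler and Krzyżak 2021b). Our lower bounds concern networks with far fewer than $n$ parameters, need no noise, and hold for every minimizer.

Two ideas have older relatives. Unobserved cells cost some consistent classifiers a logarithm (Auer and Ortner 2007). Close design points make piecewise polynomial least squares unstable (Györfi et al. 2002, Chapter 10).

## 2 Mathematical description of the problem

The input $X$ has distribution $P$ on $Q=[-1,1]^d$, and $Y$ is the outcome. Write $m^*(x)=\mathbf E\{Y|X=x\}$. The computer model is $m$, and $f=m^*-m$ is the model error. We have three independent i.i.d. samples:

- experiments $(X_1,Y_1),\dots,(X_n,Y_n)$, with empirical measure $P_n$;
- $L$ inputs with distribution $P$, together with their values under $m$;
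- $N$ further inputs with distribution $P$, with empirical measure $P_N$.

The pair $(X,Y)$ is independent of these data. We write $Pv=\int v\,dP$ and fix $\kappa\ge3+2p/d^*$.

**(A1)** We have $|f|\le\alpha$ on $Q$, where $n^{-\kappa}\le\alpha\le1$. For some $\alpha^*\in[0,\alpha]$ and all real $t$,
$$\mathbf E\{e^{t(Y-m^*(X))}|X\}\le e^{t^2(\alpha^*)^2/2}.$$

## 3 Generalized hierarchical interaction model

A model of order $d^*$ and level $0$ is a function $F(a_1^Tx,\dots,a_{d^*}^Tx)$. A model of level $l+1$ is a sum of at most $I$ functions $F(f_1(x),\dots,f_{d^*}(x))$, where the $f_j$ have level $l$.

A function is $(p,C)$-smooth if its derivatives of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $C$. Let $\mathcal G$ consist of the restrictions to $Q$ of the level-$l$ models that are bounded by $1$ on $Q$ and satisfy the following conditions:

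- every $F$ is $(p,C)$-smooth, and its derivatives of order less than $p$ are bounded by $C$;
- every $F$ above level $0$ is $C$-Lipschitz;
- all $\|a_j\|\le C$.

Fix an even $C^\infty$ density $g_0$ with support in $[-1/2,1/2]$ that is a positive constant on $[-1/4,1/4]$. Fix $r\in(0,1]$. We take $C$ so large that $g_0$ is $(r,C/2)$-smooth and that some function equal to the identity on $[-1,1]$ is an admissible $F$. Then $\mathcal G$ contains the coordinate functions and the corresponding models of lower level.

## 4 Definition of the estimate

Let $\sigma(z)=1/(1+e^{-z})$. A network of level $0$ and width $M$ is a function
$$\mu_0+\sum_{i=1}^M\mu_i\,\sigma\Big(\nu_{i,0}+\sum_{j=1}^{4d^*}\nu_{i,j}\,\sigma(\theta_{i,j}^Tx+\theta_{i,j,0})\Big)$$
with all coefficients in $[-B,B]$. We call its $M$ summands blocks. A network of level $l+1$ is a sum of $I$ such functions of $d^*$ variables, each applied to networks of level $l$. Let $\mathcal H$ be the class of level $l$.

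Let $T_\beta$ denote truncation to $[-\beta,\beta]$. The surrogate $m_L$ is the least squares network of width $\lceil L^{d^*/(2p+d^*)}\rceil$ for the simulation data, truncated at a fixed $\beta\ge1$. Put $\rho^2=\mathbf E\,P(m_L-m)^2$.

Let $\tilde\phi$ be any measurably chosen minimizer over $\mathcal H$ of
$$J(\phi)=\frac wn\sum_{i=1}^n\big(Y_i-m_L(X_i)-\phi(X_i)\big)^2+(1-w)P_N\phi^2 .$$
With a fixed $c_1\ge1$, set
$$\hat\phi=T_{c_1\alpha}\tilde\phi,\qquad \hat m_n=m_L+\hat\phi,\qquad \hat g(y)=P_NK_h(y-\hat m_n).$$
Here $K_h=K(\cdot/h)/h$, and $K$ is a symmetric $C^2$ density with support in $[-1,1]$.

Fix $\eta>0$, arbitrarily small, and small enough for the explicit widths used below.

**(A2)** We have $n^\eta\le M\le n^{1-\eta}$, $n^{c_2}\le B\le n^{c_3}$, $N\ge c_4n$ and $n^{-2\kappa}\le h\le1$. The constant $c_2$ is sufficiently large, $c_3\ge c_2$ is arbitrary, and $c_4$ is sufficiently large given $c_3$.

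Throughout,
$$\lambda=1-w,\qquad \tau=\frac{M\log n}{n},\qquad \omega=\alpha^2n^{-\kappa-2}.$$
All statements are for sufficiently large $n$. The positive constants $c,c'$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They depend only on the fixed quantities, and not on $c_4$ or on the constant $c_5$ below.

## 5 Main results

**Theorem 1.** *Assume (A1), (A2) and $f/\alpha\in\mathcal G$. Then for every $w\in[0,1]$,*
$$\mathbf E|\hat m_n(X)-m^*(X)|^2\lesssim\alpha^2\big(\lambda^2+\tau+M^{-2p/d^*}\big)+\rho^2 .$$

**Theorem 2.** *Assume (A1), (A2) and $f=\alpha f_0$ for a fixed $f_0\in C^\infty(\mathbb R^d)$. Fix $c_0>0$. Suppose there are a unit vector $a$ and an interval $D$ such that $\mathbf P\{a^TX\in D\}\ge c_0$, the variable $a^TX$ has a density bounded by $1/c_0$ on $D$, and*
$$\mathbf E\{f_0(X)|a^TX\}\ge c_0\ \text{ on }D\qquad\text{or}\qquad \mathbf E\{f_0(X)|a^TX\}\le-c_0\ \text{ on }D.\tag{3}$$
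*Suppose also that, for a sufficiently small constant $c_5$,*
$$\lambda\ge n^{-\kappa},\qquad(\alpha^*)^2\le c_5\lambda\alpha^2,\qquad\rho^2\le c_5\lambda\alpha^2\tau.$$
*Then $\mathbf E|\hat m_n(X)-m^*(X)|\gtrsim\alpha(\lambda+\tau)$, and*
$$\mathbf P\{|\hat m_n(X)-m^*(X)|\ge c\alpha\}\gtrsim\frac{M\log n}n.\tag{4}$$

**Theorem 3.** *Assume (A2), $n^{-\kappa}\le\alpha\le1$, $L\ge c_4n$ and $m=0$. There are a finitely supported $P$ and a function $f_0\in\mathcal G$, both depending on $n,M,B,\alpha$, such that for $Y=\alpha f_0(X)$ inequality (4) holds for every $w\in[1-n^{-3},1]$.*

The proof of Theorem 1 allows any surrogate that is independent of the other two samples. Apply it to the simulation data, with the zero surrogate and $w=\alpha=1$. This gives $\rho^2\lesssim\log L\cdot L^{-2p/(2p+d^*)}$ for $m\in\mathcal G$. So the next assumption holds if $L$ is a large fixed power of $n$ and $B$ is a large fixed power of $L$.

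**(A3)** We have $L\ge c_4n$, and $\rho^2\le\omega$ for all $P$ and all $m\in\mathcal G$.

Let $R_2$ be the supremum of $\mathbf E|\hat m_n(X)-m^*(X)|^2$ over all $P$, all $m\in\mathcal G$ and all $f\in\alpha\mathcal G$, with noise-free outcomes $Y=m^*(X)$.

**Corollary 1.** *Assume (A2), (A3) and $n^{-\kappa}\le\alpha\le1$. For every $w\in[0,1]$,*
$$\lambda^2+\tau+(M\log n)^{-2p/d^*}\ \lesssim\ R_2/\alpha^2\ \lesssim\ \lambda^2+\tau+M^{-2p/d^*}.$$
*In particular, $R_2\gtrsim\alpha^2n^{-2p/(2p+d^*)}$ for all admissible $M$ and $w$. For $M\asymp n^{d^*/(2p+d^*)}$,*
$$R_2\asymp\alpha^2\Big((1-w)^2+\log n\cdot n^{-\frac{2p}{2p+d^*}}\Big).$$

**Remark 1.** By Theorem 1, the same bounds hold if the supremum also includes noise as in (A1).

With $w=1$ and the zero surrogate, the lower bounds apply to the plain least squares estimate of Bauer and Kohler (2019), and hence to the method that produces $m_L$. At the width above, its logarithm cannot be removed. Without noise it can miss the minimax rate by a power of $n$. For example, if $p\le1$ and $d=d^*\ge3$, nearest neighbour interpolation has squared error $O(n^{-2p/d^*})$ for all $P$ (Györfi et al. 2002, Lemma 6.4).

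Now let $Y$ have an $(r,C)$-smooth density $g$ with support in $[-1,1]$. Let $R_1$ be the supremum of $\mathbf E\|\hat g-g\|_1$ over those problems in the definition of $R_2$ that have this property. Put
$$\Delta^2=\alpha^2\big(M^{-2p/d^*}+\lambda^2+\lambda\tau\big)+(\alpha^*)^2\tau+\rho^2,$$
$$\psi_n=\min\Big\{\big(\alpha n^{-\frac p{p+d^*}}\big)^{\frac r{r+1}},\ \big(\alpha n^{-\frac p{d^*}}\big)^{\frac{rd^*}{pr+(r+1)d^*}}\Big\}.$$

**Theorem 4.** *Assume (A1) and (A2).*

*a) If $f/\alpha\in\mathcal G$ and $g$ is as above, then*
$$\mathbf E\|\hat g-g\|_1\lesssim h^r+\frac1{\sqrt{Nh}}+\frac{(\alpha^*)^2}{h^2}+\frac\Delta h+\tau\min\Big\{1,\frac\alpha h\Big\}.$$

*b) Under (A3), suitable admissible $M,h,N$ give $R_1\lesssim\psi_n\log n$ for all $w\ge1-n^{-\kappa}$.*

*c) Assume (A3), $d>d^*$ and $p\ge(r+1)d^*$. Then $R_1\gtrsim\psi_n$ for all admissible $M,h,N$ and all $w\le1-n^{-\kappa}$.*

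For $\alpha=r=d^*=1$ and $p=2$, the rate (2) is $n^{-1/5}$ up to logarithms, whereas $\psi_n=n^{-1/2}$.

**Remark 2.** We do not settle part c) for $p<(r+1)d^*$ or for $w=1$. Our results do not cover wider networks, or training methods that stop short of a global minimum.

## 6 Application to the simulation setting

Kersting and Kohler simulate uniform inputs on a cube and a constant model error. The conditions of Theorem 2 on $P$ and $f_0$ clearly hold there.

For uniform inputs on $[0,1]^d$, they hold for every $C^\infty$ function $f_0$ that does not vanish identically on the cube. Indeed, the Fourier transform of $f_0\,dP$ is nonzero, so some one-dimensional projection of this measure is nonzero. Inside the projected cube, this projection and that of $P$ have continuous densities, and the latter is positive. This gives (3).

Theorem 2 fails for $w=1$. Let $f$ be constant, $m_L=m$ and $\alpha^*=0$, and let $X$ have a density. Then every minimizer interpolates $f$, and almost surely equals $f$. This follows from a dimension count in the spirit of Sontag (2002).

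If the analytic function $\phi-f\not\equiv0$ vanishes at $x_i$, then one of its derivatives, possibly of order zero, vanishes at $x_i$ with nonzero gradient. Hence the tuples (coefficients, $x_1,\dots,x_n$) of wrong interpolants lie in countably many manifolds of dimension at most $cM+nd-n<nd$. Their projection to $(x_1,\dots,x_n)$ is a null set.

So in this example $w=1$ gives exact recovery, while $w=1-n^{-\kappa}$ gives (4).

## 7 Proofs

Put $\xi_i=Y_i-m^*(X_i)$, $\zeta=m-m_L$ and $u=\hat\phi-f$. Then $\hat m_n-m^*=u-\zeta$ and $|u|\le(c_1+1)\alpha$. Expanding squares gives, for $v=\phi-wf$,
$$J(\phi)-J(wf)=wP_nv^2+\lambda P_Nv^2-2w\lambda(P_n-P_N)(fv)-2wP_n((\xi+\zeta)v).\tag{5}$$

A network in $\mathcal H$ has $O(M)$ coefficients. It is $n^c$-Lipschitz in them, in the supremum norm on $Q$. So $\mathcal H$ has an $n^{-5\kappa}$-net $\mathcal N$ with $\log|\mathcal N|\lesssim M\log n$.

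### 7.1 Auxiliary results

The first lemma is a form of the approximation theorem of Bauer and Kohler (2019). We prove it because we need uniform constants.

**Lemma 1.** *For all $P$, all $f_0\in\mathcal G$ and all large $M\le n$, some network $\phi$ of level $l$ and width $M$, with coefficients at most $n^c$, satisfies $P(\phi-f_0)^2\lesssim M^{-2p/d^*}$.*

*Proof.* Let $F$ be a component function and $\mu$ a distribution on a fixed bounded subset of $\mathbb R^{d^*}$. Put $s=1+2p/d^*$ and $A=n^{s+1}$. Take a grid of cubes of side $\asymp M^{-1/d^*}$. By averaging over shifts of the grid, we may assume that the points within $n^{-s}$ of its hyperplanes have $\mu$-measure $O(n^{1-s})$.

Expand $F$ by Taylor's theorem in the variables $e^{z^{(j)}}$. On each cube, this approximates $F$ within $O(M^{-p/d^*})$ by a combination, with bounded coefficients, of the functions $e^{\theta^Tz}$, $\theta\in\{0,\dots,\lceil p\rceil\}^{d^*}$.

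Let $\ell_1,\dots,\ell_{2d^*}$ be the signed distances to the face hyperplanes of the cube, negative inside. Consider the block
$$A\,\sigma\Big(4A\big(\sigma(\theta^Tz/A)-\tfrac12\big)-\log A-A\sum_j\sigma(A\ell_j(z))\Big).$$
It is bounded by a constant on the support of $\mu$, and it is $O(e^{-A/2})$ outside the cube. Inside the cube, at distance at least $n^{-s}$ from the faces, it equals $e^{\theta^Tz}+O(1/A)$.

Summing these blocks gives a bounded network with $L_2(\mu)$ error $O(M^{-p/d^*})$. Apply this level by level. At level $0$, take $\mu$ to be the law of $(a_j^TX)_j$. At higher levels, take the law of the outputs of the networks already built. The Lipschitz property of the outer functions finishes the proof. ∎

**Lemma 2.** *Let $\Psi:Q\times\mathbb R\to[-1,1]$ be measurable and $n^{3\kappa}$-Lipschitz in its second argument. Put $\Psi_\phi(x)=\Psi(x,\phi(x))$. Let $k\in\{n,N\}$ and $\tau_k=M\log n/k+n^{-2}$. With probability at least $1-n^{-2}$,*
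$$|(P_k-P)\Psi_\phi|\lesssim\sqrt{\tau_kP\Psi_\phi^2}+\tau_k\qquad\text{for all }\phi\in\mathcal H.$$
*If $\Psi\ge0$, each of $\mathbf EP_k\Psi_{\tilde\phi}$ and $\mathbf EP\Psi_{\tilde\phi}$ is at most twice the other plus $c\tau_k$.*

*Proof.* Use Bernstein's inequality and a union bound over $\mathcal N$. Passing from $\mathcal N$ to $\mathcal H$ changes $\Psi_\phi$ by at most $n^{-2\kappa}$. For the last claim use $\Psi^2\le\Psi$. ∎

**Lemma 3.** *Put $\delta^2=\rho^2+(\alpha^*)^2\tau+\omega$. For $\varphi\in\{f,wf\}$, let*
$$Z_\varphi=\sup_{\phi\in\mathcal H}\Big(2P_n\big((\xi+\zeta)(\phi-\varphi)\big)-\tfrac12P_n(\phi-\varphi)^2\Big)_+.$$
*Then $\mathbf EZ_\varphi\lesssim\delta^2$.*

*Proof.* Let $v=\phi-\varphi$, and choose $v'\in\mathcal N-\varphi$ within $n^{-5\kappa}\le\omega$ of $v$. We have $2P_n(\zeta v)-\frac14P_nv^2\le4P_n\zeta^2$. With the convention $0/0=0$, we also have
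$$2P_n(\xi v)-\tfrac14P_nv^2\le8\frac{(P_n\xi v')^2}{P_nv'^2}+2\omega P_n|\xi|+\omega^2 .$$
Given the inputs, $P_n(\xi v')/(P_nv'^2)^{1/2}$ is sub-Gaussian with variance parameter $(\alpha^*)^2/n$. The maximum of its square over $\mathcal N$ therefore has expectation $O((\alpha^*)^2\tau)$. ∎

The next lemma says that $J(\tilde\phi)$ can be much smaller than $J(wf)$ only if the network makes large errors.

**Lemma 4.** *Let $\max\{2\lambda,1/n\}\le t\le2$. Put $v=\tilde\phi-wf$, $\bar v=T_{t\alpha}v$ and $\mathcal A_t=\{|v|>t\alpha,\ |\tilde\phi|\le\alpha\}$. Then, with $c$ independent of $t$,*
$$\mathbf E\{J(\tilde\phi)-J(wf)\}\ge\frac w4\mathbf EP_n\bar v^2-c\delta^2-ct\lambda\alpha^2\tau-5\lambda\alpha^2\,\mathbf EP_N(\mathcal A_t).$$

*Proof.* By (5),
$$J(\tilde\phi)-J(wf)\ge-Z_{wf}+wP_n\big(\tfrac12v^2-2\lambda fv\big)+\lambda P_N(v^2+2wfv).$$
The first quadratic in $v$ is smallest at $2\lambda f\in[-t\alpha,t\alpha]$. So replacing $v$ by $\bar v$ does not increase it.

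For the second quadratic we claim that
$$v^2+2wfv\ge2wf\bar v-5\alpha^2\mathbf 1_{\mathcal A_t}.$$
This is clear if $v=\bar v$ or $fv\ge0$. Otherwise $f\bar v<0$, and the left side equals $\tilde\phi^2-w^2f^2$. This is at least $-\alpha^2$, and it is nonnegative if $|\tilde\phi|>\alpha$. The claim follows, and so
$$J(\tilde\phi)-J(wf)\ge-Z_{wf}+\frac w2P_n\bar v^2-2w\lambda(P_n-P_N)(f\bar v)-5\lambda\alpha^2P_N(\mathcal A_t).$$

Apply Lemma 2 to $f\bar v/(t\alpha^2)$ and to $\bar v^2/(t\alpha)^2$. With probability at least $1-3n^{-2}$,
$$2\lambda|(P_n-P_N)(f\bar v)|\le c\lambda\big(\alpha\sqrt{\tau P_n\bar v^2}+t\alpha^2\tau\big)\le\tfrac14P_n\bar v^2+c't\lambda\alpha^2\tau .$$
The left side never exceeds $4t\lambda\alpha^2$. Take expectations and use Lemma 3. ∎

### 7.2 Proof of Theorem 1

We first show that
$$\mathbf EP_nu^2\lesssim\Delta^2.\tag{6}$$
This is trivial for $w<1/2$, so let $w\ge1/2$. Lemma 1 gives a deterministic $\phi^*\in\mathcal H$ with $P(\phi^*-wf)^2\lesssim\alpha^2M^{-2p/d^*}$. By (5) and $J(\tilde\phi)\le J(\phi^*)$,
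$$\mathbf E\{J(\tilde\phi)-J(wf)\}\le2P(\phi^*-wf)^2+\rho^2.$$
Use Lemma 4 with $t=2$, for which $\mathcal A_t$ is empty. Since $\omega\le\alpha^2M^{-2p/d^*}$, we get $\mathbf EP_n\bar v^2\lesssim\Delta^2$. As $|u|\le c_1|\bar v|+\lambda\alpha$, this proves (6).

Lemma 2, applied to $u^2/((c_1+1)\alpha)^2$, now gives $\mathbf EPu^2\lesssim\Delta^2+\alpha^2\tau$. The theorem follows because $\alpha^*\le\alpha$. ∎

### 7.3 Proof of Theorem 2

By symmetry, assume the first alternative in (3).

*First step: a competitor that drops between the experimental inputs.* We show that
$$\mathbf E\{J(\tilde\phi)-J(wf)\}\le-cw^2\lambda\alpha^2\tau+c'\omega.\tag{7}$$

Extend $f_0|_Q$ to a periodic $C^\infty$ function, and keep the $\lfloor\sqrt M/2\rfloor$ real Fourier terms of lowest frequency. The remainder decays faster than any power of $M$. For any fixed $p'$, each term is a level-0 model with uniformly bounded $C^{p'}$ norm.

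Approximate each term by Lemma 1, with smoothness $p'$ and width $\lfloor\sqrt M\rfloor$. Since $M\ge n^\eta$, a large $p'$ yields a deterministic level-0 network $\phi_0$ with $P(\phi_0-wf)^2\le\omega^2$. It has width at most $M/2$ and coefficients at most $n^c$.

Put $s=\eta\log n/(2n)$. Choose $\lfloor c_0/s\rfloor$ disjoint intervals $D_j\subset D$ with $\mathbf P\{a^TX\in D_j\}=s$. Call $D_j$ empty if it contains none of $a^TX_1,\dots,a^TX_n$. These events are negatively correlated, and the expected number of empty intervals is $\gtrsim n^{1-\eta/2}/\log n$.

By Chebyshev's inequality, at least $\lfloor M/2\rfloor$ intervals are empty with probability at least $1/2$. In that case let $S$ index the first $\lfloor M/2\rfloor$ of them. Otherwise let $S=\emptyset$.

Split $D_j$ into three intervals of equal probability. Each has length at least $c_0s/3\ge1/n$. Let $y_j<y_j'$ be the midpoints of the outer two, and define the block
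$$\chi_j(x)=\sigma\Big(4n\big[\sigma(n^2(a^Tx-y_j))+\sigma(n^2(y_j'-a^Tx))-\tfrac32\big]\Big).$$
It is at least $1-e^{-n}$ if $a^Tx$ lies in the middle interval. It is at most $e^{-n}$ if $a^Tx\notin D_j$. Put $\chi=\sum_{j\in S}\chi_j\mathbf 1\{a^Tx\in D_j\}$. Then $0\le\chi\le1$, $\chi(X_i)=0$ for $i\le n$, and $\mathbf EP\chi\gtrsim\tau$.

Let $\theta=wc_0\alpha$. The level-0 network $\phi_0-\theta\sum_{j\in S}\chi_j$ has width at most $M$. To raise its level, compose it $l$ times with
$$z\mapsto16A\big(\sigma(\sigma(z/A)-\tfrac12)-\tfrac12\big)=z+O(z^2/A),$$
where $A$ is a large power of $n$. For large $c_2$ we obtain $\phi_1\in\mathcal H$ with
$$|\phi_1-wf+\theta\chi|\le|\phi_0-wf|+\omega.$$

The function $\chi$ depends only on $X_1,\dots,X_n$. So (5) gives
$$\mathbf E\{J(\phi_1)-J(wf)\}\le\lambda\,\mathbf E\{\theta^2P\chi^2-2w\theta P(f\chi)\}+c\omega.$$
By (3), $P(f\chi)\ge c_0\alpha P\chi$. The right side is therefore at most $-\lambda\theta^2\mathbf EP\chi+c\omega$, which proves (7).

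*Second step: the mean absolute error.* We have
$$J(\tilde\phi)-J(f)\ge-Z_f-\lambda P_N(f^2-\hat\phi^2),$$
$$\mathbf E\{J(wf)-J(f)\}=-\lambda^2Pf^2+2w\lambda\mathbf EP(\zeta f)\le-\tfrac12\lambda^2Pf^2+2\rho^2.$$
Also $Pf^2\ge c_0^3\alpha^2$ and $\delta^2\le(2c_5+1/n)\lambda\alpha^2\tau$. Together with (7) and Lemma 3, these give, for small $c_5$,
$$\mathbf EP_N(f^2-\hat\phi^2)\gtrsim\alpha^2(\lambda+\tau).\tag{8}$$
For $w<1/2$ we used $\lambda\ge\tau$ here.

Since $f^2-\hat\phi^2\le2\alpha|u|$, we get $\mathbf EP_N|u|\gtrsim\alpha(\lambda+\tau)$. Now $\tau_N\le2\tau/c_4$, so Lemma 2 gives $\mathbf EP|u|\gtrsim\alpha(\lambda+\tau)$ for large $c_4$. Finally, $\mathbf EP|\zeta|\le\rho\le\sqrt{c_5}\,\alpha(\lambda+\tau)$. This proves the first assertion.

*Third step: proof of (4).* Let $t\in(0,1]$ be a small constant, and suppose first that $\lambda\le t/4$. Lemma 4 and (7) give
$$5\lambda\alpha^2\,\mathbf EP_N(\mathcal A_t)\ge(c-c't)\lambda\alpha^2\tau-c'\delta^2.$$
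So $\mathbf EP_N(\mathcal A_t)\gtrsim\tau$ if $t$ and $c_5$ are small.

On $\mathcal A_t$ we have $\hat\phi=\tilde\phi$, and hence $|u|\ge3t\alpha/4$. Apply Lemma 2 to the function of $|u|$ that is $0$ below $t\alpha/2$, is $1$ above $3t\alpha/4$, and is linear in between. For large $c_4$ this gives
$$\mathbf P\{|u(X)|\ge c\alpha\}\gtrsim\tau.$$
If $\lambda>t/4$, the same bound follows from $\mathbf EP|u|\gtrsim\alpha$ and $|u|\lesssim\alpha$.

By Markov's inequality, $\mathbf P\{|\zeta(X)|\ge c\alpha/2\}\lesssim c_5\tau$. This proves (4). ∎

### 7.4 Proof of Theorem 3

The inputs will form clusters so short that every network is nearly a polynomial of degree $q=\lceil p\rceil+1$ on each of them. In each cluster, $q$ heavy points pin this polynomial down. A further point asks for a tiny deviation, and granting it causes a large deviation at a last, rarely observed point.

*First step: a derivative bound.* On the strip $|\operatorname{Im}z|\le1$, the function $\sigma$ is holomorphic with $|\sigma|\le1$ and $|\sigma'|\le1$. Hence $|\operatorname{Im}\sigma(z)|\le|\operatorname{Im}z|$ there.

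Within one level of a network, the arguments of $\sigma$ have imaginary parts at most $cB^2$ times those of the inputs. For the output the factor is at most $cMB^3$. So every $\phi\in\mathcal H$ extends holomorphically in $x^{(1)}$ to a strip of width $c/(M^lB^{3l+2})$, where $|\phi|\lesssim MB$. Cauchy's estimate gives
$$\|\partial_1^{q+1}\phi\|_\infty\lesssim MB\,(M^lB^{3l+2})^{q+1}.\tag{9}$$

*Second step: the example.* Put $A=B/2$ and
$$s_0(z)=A\big(\sigma(Az)-\tfrac12\big),\qquad s_1(z)=A\big(\sigma(s_0(z))-\tfrac12\big),\qquad y=s_0\circ s_1^{\circ l}.$$
Then $y(0)=0$ and $\Lambda:=y'(0)\asymp B^{3l+2}$. For $z\in[0,1/\Lambda]$, both $y(z)$ and all arguments of $\sigma$ in $y(z)$ lie in $[0,1]$. Hence $y'\asymp\Lambda$ on this interval. Set
$$\vartheta=(\alpha/B)^{\frac2{2q+1}},\qquad b=\vartheta/\Lambda,\qquad\varepsilon=b^p/n,$$
$$z_i=i\varepsilon b\quad(0\le i\le q),\qquad z_{q+1}=b.$$
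Note that $B\vartheta^{q+1}=\alpha\vartheta^{1/2}$. So for large $c_2$, (9) gives
$$b^{q+1}\|\partial_1^{q+1}\phi\|_\infty\le\alpha/n\qquad(\phi\in\mathcal H).\tag{10}$$

Define
$$G(t)=-\mu\,\frac{e^t\prod_{i=0}^{q-1}(e^t-e^{y(z_i)})}{\prod_{i=1}^{q+2}(e^t+i)},$$
where $\mu>0$ is chosen so that $G(y(b))=-\alpha/2$. Then
$$\mu\asymp\alpha\vartheta^{-q}=o(B),\qquad\gamma:=-G(y(z_q))\asymp\alpha\varepsilon^q,\qquad|G(t)|\lesssim\mu e^{-|t|}.$$
By partial fractions, $G(t)=\sum_{i=1}^{q+2}\mu_i\sigma(t-\log i)$ with $|\mu_i|\lesssim\mu$. So $G\circ s_0$ is an admissible network of width $q+2$.

Let $k=\lceil Mn^{\eta/4}\rceil$ and $s'=n^{\eta/4-1}$. Define $s$ by $k(1-s)^n=M/(2q+4)$, so that $s\asymp\log n/n$. The distribution $P$ is carried by the points
$$x_{ji}=(j/k+z_i,0,\dots,0),\qquad0\le j<k,\quad0\le i\le q+1.$$
The mass of $x_{j,q+1}$ is $s$, and that of $x_{jq}$ is $s'$. The other points share the remaining mass equally, so each has mass $\asymp1/k$.

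Let $f$ be $\alpha/2$ minus smooth bumps in $x^{(1)}$ of height $\gamma$ and width $\varepsilon b$, centred at the points $x_{jq}$. Then $f(x_{jq})=\alpha/2-\gamma$, and $f=\alpha/2$ at all other points of the support. The $C^p$ norm of $f/\alpha-1/2$ is $\lesssim\varepsilon^q(\varepsilon b)^{-p}\le1/n$. Hence $f_0=f/\alpha\in\mathcal G$.

Write $\pi_{ji}=P_n\{x_{ji}\}$, $\pi'_{ji}=P_N\{x_{ji}\}$ and $S=\{j:\pi_{j,q+1}=0\}$. For large $c_4$, the following hold together with probability tending to one:

- $M/(4q+8)\le|S|\le M/(q+2)$;
- all $\pi_{ji}$ with $i\le q$, and all $\pi'_{j,q+1}$, are within a factor $2$ of their means;
- every support point occurs among the simulation inputs.

The first follows from Chebyshev's inequality and negative correlation. The other two follow from Chernoff's inequality and a union bound.

We work on this event. The zero network fits the simulation data exactly, so $m_L=0$ on the support. With $v_{ji}=\phi(x_{ji})-\alpha/2$, we therefore have
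$$J(\alpha/2)-J(\phi)=-2w\gamma\sum_j\pi_{jq}v_{jq}-w\sum_{j,i}\pi_{ji}v_{ji}^2-\lambda\sum_{j,i}\pi'_{ji}(\alpha v_{ji}+v_{ji}^2).\tag{11}$$
Put $U=s'\gamma^2+\lambda s\alpha^2$. Then $U\ge n^{-c}$.

*Third step: a competitor.* For $l=0$, let
$$\phi_1(x)=\alpha/2+\sum_{j\in S}G(s_0(x^{(1)}-j/k)).$$
For $l\ge1$, let $\phi_1=\alpha/2+G\circ s_0\circ s_1^{\circ(l-1)}\circ F$, where
$$F(x)=\sum_{j\in S}\Big[s_1\Big(x^{(1)}-\frac jk\Big)-s_1\Big(x^{(1)}-\frac jk-\frac1{2k}\Big)\Big]-\frac A2 .$$
In both cases $\phi_1\in\mathcal H$.

For $|z|\ge1/(4k)$ we have $|s_0(z)|\ge A/4$ and $|s_1(z)-\operatorname{sign}(z)A/2|\le Ae^{-A/4}$. Up to exponentially small errors, $F(x_{ji})$ is therefore $s_1(z_i)$ for $j\in S$ and $-A/2$ otherwise. All outer maps are $n^c$-Lipschitz. So in both cases
$$\phi_1(x_{ji})=\alpha/2+G(y(z_i))\mathbf 1\{j\in S\}+O(e^{-n}).$$
The values $G(y(z_i))$ are $0,\dots,0,-\gamma,-\alpha/2$. Hence (11) gives
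$$J(\alpha/2)-J(\tilde\phi)\ge J(\alpha/2)-J(\phi_1)\gtrsim MU.\tag{12}$$

*Fourth step: such a gain requires large errors.* Now let $v_{ji}$ refer to $\tilde\phi$. Wherever $\pi_{ji}>0$, we have $\pi_{ji}\ge1/n$, and so
$$-\lambda\pi'_{ji}\alpha v_{ji}\le\tfrac w4\pi_{ji}v_{ji}^2+2n\lambda^2\alpha^2(\pi'_{ji})^2.$$
Since $\lambda\le n^{-3}$, the last terms sum to $o(MU)$. Thus (11) is at most $\sum_j\Gamma_j+o(MU)$, where
$$\Gamma_j=2w\gamma\pi_{jq}|v_{jq}|-\tfrac{3w}4\sum_i\pi_{ji}v_{ji}^2-\mathbf 1\{j\in S\}\lambda\pi'_{j,q+1}(\alpha v_{j,q+1}+v_{j,q+1}^2).$$
Maximizing the quadratics shows that always $\Gamma_j\lesssim U$.

Next, interpolate $\tilde\phi-\alpha/2$ on cluster $j$ at $z_0,\dots,z_{q-1},z_{q+1}$, and evaluate at $z_q$. The first $q$ Lagrange coefficients are $O(1)$, and the last is $O(\varepsilon^q)$. By (10), the remainder is $O(\varepsilon^q\alpha/n)$. Therefore
$$|v_{jq}|\lesssim\sum_{i<q}|v_{ji}|+\gamma\Big(\frac{|v_{j,q+1}|}\alpha+\frac1n\Big).$$
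Insert this into $\Gamma_j$, and maximize over the $v_{ji}$ with $i<q$, using $\pi_{ji}\asymp1/k$. We obtain
$$\Gamma_j\le cs'\gamma^2\Big(s'k+\frac1n+\frac{|v_{j,q+1}|}\alpha\Big)-\tfrac38\pi_{j,q+1}v_{j,q+1}^2+2\lambda s\alpha|v_{j,q+1}|\mathbf 1\{j\in S\}.$$

If $j\notin S$, then $\pi_{j,q+1}\ge1/n$. Maximizing over $v_{j,q+1}$ and using $\gamma/\alpha\lesssim1/n$ gives $\Gamma_j\lesssim s'\gamma^2(s'k+1/n)$. These terms sum to $o(MU)$, because $s'k^2\lesssim Mn^{-\eta/4}$.

If $j\in S$ and $|v_{j,q+1}|\le t\alpha$, then $\Gamma_j\lesssim(t+o(1))U$. There are at most $M$ such indices.

Choose a small constant $t\le1/2$. By (12) and $\Gamma_j\lesssim U$, at least $cM$ indices satisfy $|v_{j,q+1}|>t\alpha$. At these points $f=\alpha/2$, so the error remains at least $t\alpha$ after truncation at any level $\ge\alpha$. Their total mass is at least $cMs\asymp\tau$. ∎

### 7.5 Proof of Corollary 1

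The upper bound is Theorem 1.

If $\lambda\ge n^{-3}$, apply Theorem 2 with uniform inputs, $m=0$ and $f=\alpha$. Otherwise apply Theorem 3, and note that $\lambda^2\le\tau$. In both cases $R_2\gtrsim\alpha^2(\lambda^2+\tau)$.

The remaining term comes from counting networks. Divide $[0,1]^{d^*}$ into $k$ equal cubes, where $k\asymp M\log n$ and $2^{k/8}\ge2|\mathcal N|$. Let $\chi_j$ be a fixed smooth bump of height one, rescaled to the interior of cube $j$. For a small constant $c$, put
$$a=c\alpha k^{-p/d^*},\qquad f_S=a\sum_{j\in S}\chi_j(x^{(1)},\dots,x^{(d^*)})\in\alpha\mathcal G.$$
By the Varshamov–Gilbert lemma, there are at least $2^{k/8}$ sets $S\subset\{1,\dots,k\}$ whose pairwise symmetric differences have at least $k/8$ elements. For uniform inputs on $[0,1]^d$, the corresponding $f_S$ are $2\varepsilon$-separated in $L_2(P)$, with $\varepsilon\asymp a$.

Take $m=0$. Fix the simulation data and the additional inputs, whose law does not depend on $S$. Whichever network is selected, $\hat m_n$ lies within $\varepsilon/2$ of one of $|\mathcal N|$ fixed functions. Each of these is at distance less than $\varepsilon$ from at most one $f_S$. So the error is at least $\varepsilon/2$ for at least half of the sets $S$. Averaging over $S$ gives $R_2\gtrsim a^2$. ∎

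### 7.6 Proof of Theorem 4

a) Put $h'=\min\{h,(c_1+1)\alpha\}$. Then $\min\{1,|u|/h\}=(h'/h)\min\{1,|u|/h'\}$. Two applications of Lemma 2, together with (6), give
$$\mathbf EP_N\min\{1,|u|/h\}\lesssim\Delta/h+\tau\min\{1,\alpha/h\}.$$
We have $\|K_h(\cdot-z)-K_h\|_1\lesssim\min\{1,|z|/h\}$ and $\rho\le\Delta$. So the same bound holds for $\mathbf E\|\hat g-P_NK_h(\cdot-m^*)\|_1$.

Since $|m^*(X)|\le1$, the Cauchy–Schwarz inequality gives
$$\mathbf E\|(P_N-P)K_h(\cdot-m^*)\|_1\lesssim(Nh)^{-1/2}.$$
Taylor's theorem and $\mathbf E\{Y-m^*(X)|X\}=0$ give
$$\|PK_h(\cdot-m^*)-K_h*g\|_1\lesssim(\alpha^*/h)^2.$$
Finally, $\|K_h*g-g\|_1\lesssim h^r$.

b) Take $h=\psi_n^{1/r}$ and $N\ge\max\{c_4n,h^{-2r-1}\}$. Let $M$ solve $\alpha M^{-p/d^*}=h^{r+1}$, rounded up. Then $\Delta\lesssim h^{r+1}$.

If the first term defines $\psi_n$, then $M\asymp n^{d^*/(p+d^*)}$ and $\tau\alpha/h\asymp\psi_n\log n$. Otherwise $M\asymp n\psi_n\gtrsim n^{d^*/(p+d^*)}$ and $\tau\asymp\psi_n\log n$. These parameters are admissible, and part a) applies.

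c) We use three examples, all with $m(x)=x^{(d)}$. Coordinates of $X$ that are not specified are zero. With $\hat K(s)=\int K(z)\cos(sz)\,dz$, we have
$$\int\sin(y/b)\,\hat g(y)\,dy=\hat K(h/b)\,P_N\sin(\hat m_n/b).\tag{13}$$

*First example: the effect of the artificial residuals.* Put $b=\max\{h,\alpha\}$, and let $Y$ have density $g_0$. Set
$$X^{(1)}=\cos(Y/b),\qquad f(x)=\alpha x^{(1)}/2,\qquad X^{(d)}=Y-\alpha X^{(1)}/2.$$Then $Y=m^*(X)$.

Theorem 2 applies with the first coordinate and $D=[\cos\frac14,\cos\frac18]$, with $c_0$ independent of $b\le1$. Indeed, the preimage of $D$ under $y\mapsto\cos(y/b)$ consists of intervals of length $b/8$, on which this map has slope $\asymp1/b$ in absolute value. At least $c/b$ of them lie in $[-1/4,1/4]$, and at most $c'/b$ meet the support of $g_0$.

On the support of $P$ we have $\cos(m^*/b)=2f/\alpha$. Since $b\ge\alpha$, Taylor's theorem gives
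$$\sin\frac{m^*+u}b-\sin\frac{m^*}b\le\frac{2fu}{\alpha b}+\frac{u^2}{2b^2}\le-\frac{f^2-\hat\phi^2}{\alpha b}.$$
Moreover, $\mathbf E\sin(Y/b)=0$, $\hat K(h/b)\ge\cos1$ and $\rho=o(\alpha\tau)$. So (8) and (13) yield
$$R_1\gtrsim\tau\min\{1,\alpha/h\}.\tag{14}$$

*Second example: the smoothing bias.* Let $h\ge\alpha$. Put $b=h/s$, where $s$ is a large constant with $|\hat K(s)|\le1/2$. Take $f=0$, and let $Y=X^{(d)}$ have the density $g_0(y)(1+cb^r\sin(y/b))$. For small $c$ this density is $(r,C)$-smooth, and $\mathbf E\sin(Y/b)\gtrsim b^r$.

From $J(\tilde\phi)\le J(0)$ we get $\mathbf EP_Nu^2\le\rho^2/\lambda\le\alpha^2/n^2$. So (13) gives $R_1\ge ch^r-c'\alpha/(nh)$. Together with (14), this gives $R_1\gtrsim h^r+\alpha\tau/h$ when $h\ge\alpha$. Hence, for every admissible $h$,
$$R_1\gtrsim\min\{\tau,(\alpha\tau)^{r/(r+1)}\}.\tag{15}$$

*Third example: the limited width.* Take $k$, $a$, $\chi_j$ and $f_S$ from Section 7.5. Since $p\ge(r+1)d^*$, we may assume that $a^{1/(r+1)}\le1/(4k)$. Divide $[0,1/4]$ into $k$ equal intervals. Divide each of these into equal subintervals of length $b\in[a^{1/(r+1)},2a^{1/(r+1)}]$.

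Fix a nonzero, smooth, 1-periodic function $W\ge0$ that vanishes near the integers and has small $C^2$ norm. Let $V=X^{(d)}$ have density $g_0$. If $V$ lies in interval $j$, choose the first $d^*$ coordinates of $X$ as a point of cube $j$ at which $\chi_j=W(V/b)$. For example, take the first such point on a segment from a corner to the peak of $\chi_j$. If $V\notin[0,1/4]$, set these coordinates to zero.

This distribution $P$ does not depend on $S$. Under $f_S$, we have $Y=V+aW(V/b)$ on the intervals $j\in S$, and $Y=V$ elsewhere. The map $V\mapsto Y$ is a diffeomorphism of each subinterval onto itself. For $j\in S$, the density of $Y$ there is
$$g_S(Y)=\frac{g_0(0)}{1+(a/b)W'(V/b)}.$$
Since $a\le b^{r+1}$, we have $|g_S-g_0|\le cb^r$ and $|(g_S-g_0)'|\le cb^{r-1}$ with a small $c$. So $g_S$ is $(r,C)$-smooth. A change of variables gives
$$\|g_S-g_{S'}\|_1\asymp\frac ab\cdot\frac{|S\triangle S'|}k.$$

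Replacing the network by a nearest element of $\mathcal N$ changes $\hat g$ by $O(n^{-5\kappa}/h)=o(a/b)$ in $L_1$. So the counting argument of Section 7.5 applies to $\hat g$, and gives
$$R_1\gtrsim a/b\asymp\big(\alpha(n\tau)^{-p/d^*}\big)^{r/(r+1)}.\tag{16}$$

The right side of (15) increases in $\tau$, and that of (16) decreases. Equating (16) with each of the two terms in (15) gives the two terms in $\psi_n$. Hence $R_1\gtrsim\psi_n$. ∎
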